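# Three rates for always-valid confidence bands

Claude

*Autonomous unpublished manuscript*

## Abstract

Mineiro and Howard (2023) built confidence bands for a CDF that are valid under arbitrary dependence and shrink when the data are well behaved. We determine, up to logarithms, the best such guarantee for every class of sets on a countable domain. On data that are $\sigma$-smooth with respect to an unknown measure, the minimax width at time $t$ is $t^{-1/2}$, $\min\{1,(\sigma t)^{-1/2}\}$, or constant. The last two cases are separated by a combinatorial property: whether the branches of a Littlestone tree reveal the order in which their points arrived. Halfspaces, semialgebraic families and fixed neural network architectures all admit shrinking bands. On the other hand, there is a class of VC dimension two for which every always-valid band has constant worst-case width on i.i.d. data.

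## 1 Introduction

When can a data stream vouch for its own empirical frequencies? For i.i.d. data, frequencies approximate probabilities uniformly over any VC class. For dependent data the natural target is the running average of conditional probabilities. A uniform law then requires finite Littlestone dimension (Rakhlin et al., 2015), which already excludes thresholds on the line.

Mineiro and Howard (2023) found a way around this for the CDF. Their bands cover under every process, and only the width depends on how well the data behave. We ask for which classes this is possible, and at what width. Table 1 summarizes earlier answers.

**Contributions**

1. In Section 3.1 we prove a uniform martingale inequality whose complexity term is computed from the observed path. With matching lower bounds, it shows that exactly three minimax rates occur (Theorem 3.4).
2. In Section 3.2 we show that every class definable in an o-minimal structure has one of the two shrinking rates. Section 3.3 derives counterfactual CDF bands that hold simultaneously over an infinite policy class.
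3. In Section 4 we exhibit a class of VC dimension two with the constant rate.

**Table 1.** Comparison with earlier work (see Section 5).

| Reference | Classes | Valid for every process? | Narrow on |
|---|---|---|---|
| Howard and Ramdas (2022) | thresholds | no | i.i.d. data |
| Rakhlin et al. (2015) | finite Littlestone dimension | yes | all data |
| Mineiro and Howard (2023) | thresholds | yes | smooth data, known reference |
| Hultberg et al. (2026) | thresholds, orthants, supplied refinements | yes | data that cause few refinements |
| this paper | every class for which it is possible | yes | smooth data, unknown reference |

## 2 Problem Setting

Let $\mathcal X$ be countable and $\mathcal C\subseteq\{0,1\}^{\mathcal X}$. Euclidean domains are treated in Section 3.2. Let $(X_s)$ be an $\mathcal X$-valued process adapted to a filtration $(\mathcal F_s)$, and let $P_s$ be the law of $X_s$ given $\mathcal F_{s-1}$. Put
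$$\bar P_tf=\frac1t\sum_{s\le t}P_sf,\qquad \hat P_tf=\frac1t\sum_{s\le t}f(X_s).$$
A *band* consists of maps $L_t,U_t:\mathcal C\to[0,1]$ determined by $X_{1:t}$. It is *valid* at level $\alpha$ if, for every adapted process, with probability at least $1-\alpha$,
$$L_t(f)\le\bar P_tf\le U_t(f)\qquad\text{for all }t\ge1,\ f\in\mathcal C.$$
Its width is $W_t=\sup_f\,(U_t(f)-L_t(f))$.

**Minimax width.** A process is *$\sigma$-smooth*, for $\sigma\in(0,1]$, if some probability measure $\mu$ satisfies $P_s\le\mu/\sigma$ almost surely for all $s$. The case $\sigma=1$ is i.i.d. sampling. (Mineiro and Howard impose smoothness on $\bar P_t$ instead, with $\mu$ known.) Define
$$W_t^*(\sigma)=\inf_{\text{valid bands}}\ \sup_{\sigma\text{-smooth processes}}\mathbb E\,W_t .$$
Coverage is demanded of all processes, smooth or not.

**Additional Notation.** A *tree* of depth $d$ assigns a point $x_u$ to each binary string $u$ of length less than $d$. A *branch* $y\in\{0,1\}^d$ visits $x_{y_{<i}}$ and gives it the label $y_i$, for $i=1,\dots,d$. Its *zeros* are the points labelled 0, in order of appearance. The tree is *shattered* if every branch agrees with some $f\in\mathcal C$. The Littlestone dimension is the supremum of the depths of shattered trees. We write $1-\mathcal C=\{1-f:f\in\mathcal C\}$ and $\Lambda_t=\log_2(4t)$.

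## 3 Derivations

### 3.1 Bounds for a Countable Domain

**Arrows.** An adversary separates $\hat P_t$ from $\bar P_t$ by walking down a shattered tree. A band can be narrow on i.i.d. data only if it can notice such a walk. All rearrangements of an i.i.d. sample are equally likely, so the band must look for a preferred order.

**Definition 3.1.** An *arrow of order $k$* for $\mathcal C$ is a set $S\subseteq\mathcal X^k$ such that:

- (A1) every $k$-tuple has a rearrangement outside $S$;
- (A2) every shattered tree of depth $4k$ has a branch with at least $k$ zeros, the first $k$ of which form a tuple in $S$.

This asks for very little: one excluded order per tuple and one branch per tree, at a single depth.

**An observable complexity.** Fix an arrow $S$ and put $n=4k$. An *inversion* of a sequence $x$ is a tuple of positions $i_1<\dots<i_n$ with $(x_{i_1},\dots,x_{i_k})\notin S$. A sequence whose length $M$ is a power of two is *nearly sorted* if each dyadic window $I\subseteq\{1,\dots,M\}$ contains at most $|I|^{n-1}$ inversions. Let $\Gamma_M$ count the tuples $s_1<\dots<s_M\le t$ for which $(X_{s_1},\dots,X_{s_M})$ is nearly sorted. Set
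$$R_t=\max_{M\in\{1,2,4,\dots\},\ M\le t}\ M\,\Gamma_M^{1/(2M)} .$$
Below, $c_k$ denotes a constant depending only on $k$.

**Theorem 3.2 (coverage).** For every adapted process and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
$$\sup_{f\in\mathcal C}\,(\bar P_t-\hat P_t)f\ \le\ c_k\Lambda_t^3\left(\frac{R_t}{t}+\sqrt{\frac{\log(4t/\alpha)}{t}}\right)\qquad\text{for all }t\ge1 .$$

*Proof.* See Appendices A and B. ∎

The proof converts the arrow into an online learner that can err many times only if its false positives are nearly sorted. Running this learner on sparser and sparser subsamples gives a chain of predictable approximations to $f$.

**Theorem 3.3 (width).** For every $\sigma$-smooth process, $\mathbb E R_t\le\Lambda_t^{c_k}\sqrt{t/\sigma}$. The same bound holds with $\sigma=1$ whenever $X_{1:t}$ is exchangeable.

*Proof.* See Appendix C. ∎

Our main result says that no other method does better, apart from logarithms.

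**Theorem 3.4 (three rates).** Suppose $\mathcal C$ contains a nonconstant function, and fix $\alpha\in(0,1/4]$. The following hold uniformly in $t\ge1$ and $\sigma\in(0,1]$.

1. If the Littlestone dimension is finite, then $W_t^*(\sigma)=\tilde\Theta(t^{-1/2})$.
2. If it is infinite and both $\mathcal C$ and $1-\mathcal C$ have arrows, then $W_t^*(\sigma)=\tilde\Theta\big(\min\{1,(\sigma t)^{-1/2}\}\big)$.
3. Otherwise $W_t^*(\sigma)\ge W_t^*(1)\ge1/12$.

Here $\tilde\Theta$ hides constants and powers of $\Lambda_t$ depending on $\mathcal C$ and $\alpha$. In cases 1 and 2, a single band attains the rate for all $t$, $\sigma$ and $\mu$.

*Proof.* See Appendix D. ∎

In particular, a weak guarantee implies a nearly optimal one. Suppose some valid band has worst-case expected width below $1/12$ on i.i.d. data at just one time. Then another valid band has expected width $\tilde O((\sigma t)^{-1/2})$ at every time, on every smooth process.

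### 3.2 Extensions

**Definable classes.** A family of subsets of $\mathbb R^d$ is *definable* if one first-order formula with real parameters describes it in a fixed o-minimal expansion of the real field. For example, the formula may use arithmetic, inequalities, $\exp$ and quantifiers (Wilkie, 1996). This covers halfspaces, semialgebraic sets of bounded complexity, and the decision regions of a fixed ReLU, sigmoid or softmax architecture.

**Theorem 3.5.** If $\mathcal C$ is definable, then $\mathcal C$ and $1-\mathcal C$ have definable arrows. Theorems 3.2–3.4 hold for $\mathbb R^d$-valued processes, and case 3 does not occur.

*Proof.* See Appendix E. ∎

**Real-valued losses.** For a definable loss $\ell_\theta(x)$, the sets $\{x:\ell_\theta(x)\le v\}$ form a definable family. The band therefore covers the whole loss CDF of every model $\theta$ at once.

### 3.3 Importance-Weighted Variant

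Consider a contextual bandit with contexts $c_s\in\mathbb R^d$, finitely many actions $a_s$, and real rewards $r_s$. Actions are drawn with known, predictable probabilities $p_s(a\mid c_s)\ge p>0$. Let $\{\pi_\theta\}$ be a definable class of deterministic policies. Let $F_{s,\theta}$ be the reward CDF of $\pi_\theta$ in round $s$, given the past.

**Corollary 3.6.** There is a randomized band that, in every environment, covers $t^{-1}\sum_{s\le t}F_{s,\theta}(v)$ for all $t,\theta,v$ with probability at least $1-\alpha$. If the context law and the conditional reward laws do not change with time, its expected width is $\tilde O(p^{-1}t^{-1/2})$, however the logging policy adapts.

*Proof.* Use rejection sampling, as in Dudík et al. (2012). Let $X_s=(c_s,a_s,r_s)$ with probability $p/p_s(a_s\mid c_s)$, and let $X_s$ be a null point otherwise. Put $f_{\theta,v}=1\{a=\pi_\theta(c),\,r\le v\}$, with value 0 at the null point. Then $P_sf_{\theta,v}=pF_{s,\theta}(v)$. The law $P_s$ does not involve the logging policy, so it is constant in an unchanging environment. Apply Theorem 3.5 and divide the band by $p$. ∎

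## 4 Examples

**Thresholds.** Let $\mathcal C=\{1\{x\le v\}:v\in\mathbb R\}$. After a zero at $x$, every later point on a branch of a shattered tree lies below $x$. Hence $\{(x,x'):x>x'\}$ is an arrow, and its reverse is an arrow for $1-\mathcal C$. The statistic $R_t$ depends only on ranks, and the class falls in case 2.

**A VC class that fails.** Finite VC dimension is not enough.

**Theorem 4.1.** There is a class of finite subsets of a countable set, with VC dimension at most two, that falls in case 3.

*Proof.* See Appendix F. ∎

Each point in the construction is a partial copy of a secret. Two members of one set determine the secret, which bounds the VC dimension. The zeros of a branch reveal nothing about it, which hides the tree.

## 5 Related Work

The estimand, and the principle of bands that are always valid and sometimes trivial, come from Mineiro and Howard (2023). Howard and Ramdas (2022) treat the i.i.d. case. The closest later work is Hultberg et al. (2026), who obtain rank-based CDF bands of width $O(\sqrt{\log t/t})$ on exchangeable continuous data. Their framework accepts any predictable refinement of an index set and includes multivariate CDFs. Appendix D of arXiv:2612.49703 studies i.i.d. adaptation for Boolean combinations of thresholds. These works give particular constructions, which can be sharper than ours by logarithms. Theorem 3.4 concerns all classes and all bands.

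When the width may not depend on the data, the Littlestone dimension governs it (Rakhlin et al., 2015; Alon et al., 2021). When smoothness may be assumed for coverage as well, VC dimension suffices and the dependence on $1/\sigma$ is logarithmic (Block et al., 2022). Cases 2 and 3 measure the cost of dropping that assumption.

For online regret with an unknown reference measure, Blanchard (2025) obtains $\tilde O(\sqrt{t/\sigma})$ for every VC class. Every VC class also has small sequential covers along an i.i.d. path (Wu and Szpankowski, 2026). By Theorem 4.1, neither fact carries over to bands. Prediction with abstention (Goel et al., 2023; Montasser, 2026) likewise combines an unconditional guarantee with one for i.i.d. data, but it concerns observed mistakes.

Our proofs borrow several ideas. Lemma A.1 adapts Littlestone's (1988) algorithm, and the scripts in Appendix B are the experts of Ben-David et al. (2009). Lemma C.1 is an error-tolerant relative of the permutation bounds of Raz (2000), Marcus and Tardos (2004), and Cibulka and Kynčl (2012). Its first step is the generalized Sauer lemma of Daniely et al. (2015). Appendix E was suggested by the behavior of indiscernible sets in NIP theories (Simon, 2015), and Appendix F uses additive secret sharing.

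## 6 Discussion

Three questions remain. Our logarithmic exponent grows with the order of the arrow, and we do not know whether it must. We have no efficient way to compute $R_t$, so the general band establishes what is statistically possible without being practical. Finally, level sets give a sufficient condition for real-valued classes, but we have not characterized those classes.

## A Learners with Nearly Sorted Mistakes

A *learner* maps each finite sequence of points to a predictor $\mathcal X\to\{0,1\}$. *Feeding* it a point means appending that point to the sequence, which tells the learner that its current prediction there is wrong. A *run* is a sequence of points, each misclassified by the learner when it is fed, relative to one fixed $f\in\mathcal C$. The points of a run are zeros or ones according to $f$.

A learner *forces* $A\subseteq\mathcal X^m$ *at cost $D$* if every run has two properties:

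- Its first $m$ zeros, if they exist, form a tuple in $A$.
- At most $D$ ones are fed while fewer than $m$ zeros have been fed.

**Lemma A.1.** Some learner forces $S\times\mathcal X^{n-k}$ at cost $n$.

*Proof.* Call a labelled sequence of length $n$ *flagged* if it has at least $k$ zeros and the first $k$ form a tuple in $S$. Call a labelled history $h$ of length $i\le n$ *lost* if there is a tree of depth $n-i$ such that $h$, followed by any branch, agrees with a member of $\mathcal C$ and is not flagged.

By (A2), the empty history is not lost. If both extensions $(h,z,0)$ and $(h,z,1)$ are lost, then so is $h$.

While $|h|<n$, predict 0 at $z$ exactly when $(h,z,0)$ is lost. The history of mistakes then never becomes lost, so the first $n$ mistakes of any run are flagged. After $n$ mistakes, predict 1 everywhere. No further ones can occur. ∎

**Lemma A.2.** For every $w\ge1$, some learner forces the set of length-$w$ sequences with at most $w^{n-1}$ inversions, at cost $n^3w$.

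*Proof.* Number the zeros $1,\dots,w$ as they arrive. For every set $e$ of at most $n$ zeros received so far, keep a copy of the learner of Lemma A.1, marked alive or dead. Initially there is only the live copy $e=\emptyset$. We maintain the invariant that a live copy $e$ has seen a run whose zeros are exactly those in $e$.

For $0\le j<n$, let $N_j(z)$ count the live copies with $|e|=j$ that predict 0 at $z$. Predict 0 at $z$ exactly when $N_j(z)>w^{j-1}/n$ for some $j$. Update as follows.

- On a one $z$, feed it to every live copy with $|e|<n$ that predicts 0 at $z$.
- On the $i$th zero $z$, create $e\cup\{i\}$ for each existing $e$ with $|e|<n$. If $e$ is alive and predicts 1 at $z$, the new copy is a live clone of $e$ that is fed $z$. Otherwise it is dead. The copy $e$ is unchanged.

There are at most $w^j$ copies of size $j$, and each accepts at most $n$ ones. So at most $n^2w$ ones can arrive with $N_j(z)>w^{j-1}/n$. Summing over $j$ gives the cost.

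At a zero we have $N_j(z)\le w^{j-1}/n$ for every $j$. Hence at most $w^j/n$ dead copies of size $j+1$ are ever created from live parents. Every dead $n$-set has such a copy as an initial segment. The number of dead $n$-sets is therefore at most
$$\sum_{j<n}\frac{w^j}{n}\,w^{n-j-1}=w^{n-1}.$$
By Lemma A.1, a live $n$-set is not an inversion. ∎

**Lemma A.3.** For each power of two $M$, some learner forces the nearly sorted sequences of length $M$ at cost $n^3M(1+\log_2M)$.

*Proof.* Give each dyadic window $I$ a learner from Lemma A.2 with $w=|I|$. When $i-1$ zeros have arrived, the windows containing $i$ are active. Predict 1 exactly when all active learners do.

A zero is then a mistake for all active learners, and we feed it to all of them. A one is a mistake for at least one, and we feed it to the first such learner. Each window receives exactly its own zeros and accepts at most $n^3|I|$ ones. Sum over the windows. ∎

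## B Proof of Theorem 3.2

Fix $t$, and put $\Delta=t\sup_f(\bar P_t-\hat P_t)f$ and $\kappa=1+n^3\Lambda_t$. The supremum may be restricted to a countable, pointwise dense subclass. Let $M_0$ and $B$ be powers of two with $\sqrt{tM_0}\le B\le t$, so that $M_0\le B$. We claim
$$\mathbb P\big(2R_t\le B,\ \Delta>20\kappa\Lambda_t^2B\big)\le3\Lambda_te^{-M_0}.\tag{1}$$

To deduce the theorem, let $M_0$ be the least power of two that is at least $\log(6t^2\Lambda_t^2/\alpha)$. A union bound over the at most $\Lambda_t$ values of $B$ costs $\alpha/(2t^2)$, and these costs sum to less than $\alpha$. Now take the least power of two $B\ge\max\{2R_t,\sqrt{tM_0}\}$. If $B\le t$, use (1). If $B>t$, then $\Delta<B$ trivially.

It remains to prove (1). Choose an $\mathcal F_t$-measurable $f$ that witnesses $\Delta>20\kappa\Lambda_t^2B$ whenever this inequality holds.

**Ghost sample.** Given $\mathcal F_t$, draw $X_s'\sim P_s$ independently for $s\le t$. Let $\mathcal G_s$ be generated by $\mathcal F_s$ and $X'_{1:s}$. The conditional law of $X'_{1:s}$ is $\mathcal F_{s-1}$-measurable, so $X_s$ and $X_s'$ are i.i.d. given $\mathcal G_{s-1}$. By Hoeffding's inequality conditional on $\mathcal F_t$,
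$$\sum_s\big(P_sf-f(X_s')\big)\le B\tag{2}$$
except with probability $e^{-2B^2/t}\le e^{-M_0}$.

**Levels.** Draw independent uniform variables $\xi_s\in[0,1]$. For $M=M_0,2M_0,\dots,B$, put $p_M=(M/B)^2$ and run the learner of Lemma A.3 for length $M$. Let $g_{M,s}$ be its predictor just before time $s$.

Feed it $X_s$ if $\xi_s\le p_M$ and $g_{M,s}(X_s)\ne f(X_s)$. At the top level $M=B$ only, if $X_s$ is not fed and $g_{B,s}(X_s')<f(X_s')$, feed $X_s'$. Each learner sees a run, and all its zeros are observed points.

**Runs are short.** If the level-$M$ run has $M$ zeros, then some nearly sorted subsequence of length $M$ has $\xi_s\le p_M$ at all its times. Given $\mathcal F_t$, on the event $2R_t\le B$, this has probability at most
$$\Gamma_Mp_M^M\le(R_t/B)^{2M}\le e^{-M}.$$
Otherwise Lemma A.3 bounds the length of the run by $\kappa M$.

**Errors are few.** Let $e_s=1\{g_{M,s}(X_s)\ne f(X_s)\}$. Given $\mathcal F_t$ and the ghosts, $e_s$ depends only on $\xi_{1:s-1}$. Since $\mathbb E\exp(-1\{\xi_s\le p_M\})\le e^{-p_M/2}$,
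$$\mathbb E\exp\Big(\sum_se_s\big(p_M/2-1\{\xi_s\le p_M\}\big)\Big)\le1 .$$
So, except with probability $e^{-M}$, a run of length at most $\kappa M$ satisfies
$$\sum_se_s\le\frac{2(\kappa M+M)}{p_M}\le\frac{4\kappa B^2}{M}.\tag{3}$$
Set $g_{M_0/2,s}=0$. The final bound in (3) holds at this level too, because $t\le B^2/M_0$.

**A supermartingale.** Let $h_s:\mathcal X\to\{-1,0,1\}$ be $\mathcal G$-predictable and $0<\lambda\le1/2$. Average $\exp(\lambda(a-b)-4\lambda^2|b|)$ over the exchange of $a=h_s(X_s')$ and $b=h_s(X_s)$. The result is
$$e^{-2\lambda^2(|a|+|b|)}\cosh\big(\lambda(a-b)+2\lambda^2(|a|-|b|)\big).$$
This equals 1 if $a=b=0$. Otherwise it is at most $e^{-2\lambda^2}\cosh2\lambda\le1$. Hence, for any $H>0$, except with probability $e^{-H}$,
$$\sum_s\big(h_s(X_s')-h_s(X_s)\big)\le4\lambda\sum_s|h_s(X_s)|+H/\lambda.\tag{4}$$

**Chaining.** The predictors $g_{M,s}$ depend on the future through $f$, so we cover them by predictable sequences. A level-$M$ *script* specifies in advance, for each $s$, whether to feed $X_s$, $X_s'$ or nothing, with at most $\kappa M$ feeds. There are at most $(2t+1)^{\kappa M}\le e^{\kappa M\Lambda_t}$ scripts. Each defines a predictable sequence of predictors, and every short run follows one of them.

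Apply (4) to the difference of every pair of scripts at levels $M$ and $M/2$, with $\lambda=M/(2B)$ and $H=2\kappa M\Lambda_t+M$. At level $M_0/2$ use only the zero predictor. The total failure probability is at most $e^{-M}$.

For $h_s=g_{M,s}-g_{M/2,s}$, inequality (3) gives $\sum_s|h_s(X_s)|\le12\kappa B^2/M$. The right side of (4) is then at most $24\kappa B+6\kappa\Lambda_tB\le18\kappa\Lambda_tB$. Summing over levels,
$$\sum_s\big(g_{B,s}(X_s')-g_{B,s}(X_s)\big)\le18\kappa\Lambda_t^2B .$$

Whenever the top learner is not fed, $g_{B,s}(X_s)=f(X_s)$ and $g_{B,s}(X_s')\ge f(X_s')$. Replacing $g_{B,s}$ by $f$ therefore increases the last sum by at most $2\kappa B$. Adding (2) gives $t(\bar P_t-\hat P_t)f\le20\kappa\Lambda_t^2B$.

We excluded the failure of (2) and three events at each of at most $\Lambda_t-1$ levels. Each has probability at most $e^{-M_0}$. This proves (1). ∎

## C Proof of Theorem 3.3

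**Lemma C.1.** There is a constant $c$, depending only on $n$, such that for $w=2^\ell$ and any $x\in\mathcal X^w$, at most $(\ell+2)^{cw}$ of the $w!$ orderings of $x$ are nearly sorted.

*Proof.* Put $a=n^2+n+1$ and suppose $\ell\ge a$. Let $m=2^{\lfloor\ell/a\rfloor}$, so that $m\ge2$ and $w\ge m^a$. Split the positions into $m$ equal consecutive windows. An ordering *colors* each index of $x$ by the window in which it is placed.

Call an $n$-set of indices *bad* for a coloring if its colors are distinct and its points, listed by increasing color, form an inversion. The coloring of a nearly sorted ordering has at most $w^{n-1}$ bad sets. We first count such colorings.

*Step 1: colorings without bad sets.* Say that $\mathcal K\subseteq[m]^b$ *shatters* a set of coordinates if its projection onto them contains a product $\prod_iQ_i$ of $n$-element color sets. Let $F(b,d)$ be the largest size of a family that shatters no $d$ coordinates. Thus $F(b,0)=0$ and $F(0,d)\le1$.

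Delete the last coordinate. Let $\mathcal K'$ be the projection, and for each $n$-set $Q$ let $\mathcal K_Q$ consist of the words that extend by every color in $Q$. A word with $j$ extensions satisfies $j\le n-1+\binom jn$, so $|\mathcal K|\le(n-1)|\mathcal K'|+\sum_Q|\mathcal K_Q|$. No $\mathcal K_Q$ shatters $d-1$ coordinates. Hence $F(b,d)\le(n-1)F(b-1,d)+m^nF(b-1,d-1)$, and by induction
$$F(b,d)\le\sum_{i<d}\binom bi m^{ni}(n-1)^{b-i}\le n^b(1+bm^n)^d .$$

Now fix $b=m^{n+1}$ indices and consider their colorings without bad sets. This family shatters no $m^n$ coordinates. Otherwise $n$ of those coordinates would share one color set $Q$, and by (A1) some bijection from them to $Q$ is bad. So the family has at most $F(b,m^n)\le(n4^{n+1})^b$ members.

*Step 2: colorings with few bad sets.* Let $\chi$ be uniform among the colorings of all $w$ indices with at most $w^{n-1}$ bad sets. For a $b$-set $V$, let $q_V$ be the probability that $V$ contains a bad set for $\chi$. For uniformly random $V$,
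$$\mathbb E\,q_V\le w^{n-1}(b/w)^n=b^n/w\le1/m .$$
By Step 1, the entropy of the restriction satisfies
$$H(\chi_V)\le\log2+b\log(n4^{n+1})+q_Vb\log m .$$
Han's (1978) inequality states that $H(\chi)/w\le\mathbb E_VH(\chi_V)/b$. So there are at most $e^{\gamma w}$ such colorings, where $\gamma=1+\log(2n4^{n+1})$.

*Step 3: recursion.* Let $\eta(\ell)\ge0$ be least such that every sequence of length $2^\ell$ has at most $\exp(2^\ell\eta(\ell))$ nearly sorted orderings. Such an ordering is determined by its coloring and by a nearly sorted ordering of each color class. Therefore
$$\eta(\ell)\le\gamma+\eta(\ell-\lfloor\ell/a\rfloor)\qquad(\ell\ge a).$$
Each step multiplies $\ell$ by at most $1-1/(2a)$. For $\ell<a$, the bound $w!\le w^w$ gives $\eta(\ell)\le a$. Hence $\eta(\ell)\le c\log(\ell+2)$. ∎

For a $\sigma$-smooth process, conditioning successively from the last time to the first shows that the law of $(X_{s_1},\dots,X_{s_M})$ is at most $\sigma^{-M}\mu^M$. By Lemma C.1, any exchangeable law, including $\mu^M$, gives the nearly sorted sequences mass at most $\Lambda_t^{cM}/M!$. In both cases of the theorem, then,
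$$\mathbb E\,\Gamma_M\le\binom tM\frac{\Lambda_t^{cM}}{\sigma^MM!}\le\Big(\frac{e^2t\Lambda_t^c}{\sigma M^2}\Big)^M .$$
Jensen's inequality gives $\mathbb E\,M\Gamma_M^{1/(2M)}\le e\Lambda_t^{c/2}\sqrt{t/\sigma}$. Sum over the at most $\Lambda_t$ values of $M$. ∎

## D Proof of Theorem 3.4

### D.1 Upper bounds

Apply Theorem 3.2 to $\mathcal C$ and $1-\mathcal C$ at level $\alpha/2$, and clip the band to $[0,1]$. Theorem 3.3 gives the upper bound in case 2.

In case 1, choose $4k$ larger than the Littlestone dimension. Then $S=\emptyset$ is an arrow for both classes, and every $n$-tuple of positions is an inversion. Since $\binom Mn>M^{n-1}$ for all $M$ beyond some constant $M_*$, we have $R_t\le M_*\sqrt t$ on every sequence.

### D.2 Lower bounds in cases 1 and 2

A deterministic sequence is an adapted process with $\bar P_t=\hat P_t$. So a valid band always contains $\hat P_t$, and under every process
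$$\mathbb P\Big(W_t\ge\sup_f|(\bar P_t-\hat P_t)f|\Big)\ge1-\alpha\ge\frac34.\tag{5}$$

Take i.i.d. data for which some $f(X_s)$ is a fair bit. The deviation is at least $c/\sqrt t$ with probability at least $1/2$, for an absolute constant $c>0$. By (5), $W_t^*(\sigma)\ge c/(4\sqrt t)$.

Now suppose the Littlestone dimension is infinite. Let $1\le K\le t/2$ and $m=\lfloor t/K\rfloor$. Take a shattered tree of depth $K+1$ with root $x_*$, and pass to the subtree below the label 0. This gives points $x_u$ and functions $f_y$, for $y\in\{0,1\}^K$, with $f_y(x_*)=0$ and $f_y(x_{y_{<i}})=y_i$.

At time zero draw $p_1,\dots,p_K$ independently and uniformly from $[0,1]$. In block $i$, toss $m$ coins of bias $p_i$, emitting $x_{y_{<i}}$ on heads and $x_*$ on tails. After block $K$ emit $x_*$. Let $N_i$ be the number of heads in block $i$, and let $q(N_i)$ be the posterior median of $p_i$. Consider two ways of choosing $y$.

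- *Benign:* $y$ is uniform and independent of everything else. Given $(p,y)$, the process is $1/(K+1)$-smooth, because it is supported on $K+1$ points.
- *Adversarial:* $y_i=1\{p_i>q(N_i)\}$.

In the adversarial experiment, $y$ is still uniform given all the tosses. So $X_{1:t}$ has the same law in both experiments. In the adversarial one,
$$t(\bar P_t-\hat P_t)f_y=\sum_{i\le K}y_i(mp_i-N_i).$$
The terms are i.i.d., with second moment at most $m/4$. Write $y_i=\frac12+\frac12\operatorname{sgn}(p_i-q(N_i))$. The sign has mean zero given $N_i$, so each term has mean $\frac m2\,\mathbb E|p_i-q(N_i)|$.

This mean is at least $c_0\sqrt m$, for an absolute constant $c_0>0$. Indeed, $N_i$ is uniform on $\{0,\dots,m\}$ and $m\ge2$, so $N_i\in[m/4,3m/4]$ with probability bounded away from zero. For these values, Stirling's formula bounds the posterior density by $O(\sqrt m)$.

If $K\ge2/c_0^2$, Chebyshev's inequality shows that the sum is at least $c_0K\sqrt m/2$ with probability at least $1/2$. By (5), $\mathbb EW_t=\Omega(\sqrt{K/t})$. The same holds in the benign experiment, and hence for some fixed $(p,y)$.

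Take $K=\min\{\lfloor1/\sigma\rfloor-1,\lfloor t/2\rfloor\}$. If $K<2/c_0^2$, then $\min\{1/\sigma,t\}$ is bounded by a constant, and the bound $c/(4\sqrt t)$ already suffices.

### D.3 Hidden trees

Fix a shattered tree of depth $4k$, and extend it to infinite depth by placing one fixed point at every new node. Write a fair-coin branch as $1^{J_1}0\,1^{J_2}0\cdots$. The $J_s$ are independent, with $\mathbb P(J_s=j)=2^{-j-1}$ for $j\ge0$. Let $Z_s$ be the $s$th zero of the branch.

Let $G$ be the event that at least $k$ zeros occur in the first $4k$ steps. Hoeffding's inequality gives $\mathbb P(G^c)\le e^{-k/2}$.

A *hidden tree of order $k$* is a finitely supported random shattered tree of depth $4k$, independent of the coins, for which $Z_{1:k}$ is exchangeable given $G$.

**Lemma D.1.** If $\mathcal C$ has no hidden tree of order $k$, it has an arrow of order $k$.

*Proof.* Fix a finite $Y\subseteq\mathcal X$. For each shattered tree of depth $4k$ with points in $Y$, view the law of $Z_{1:k}$ given $G$ as a vector in $\mathbb R^{Y^k}$. The convex hull of these finitely many vectors misses the subspace of permutation-invariant vectors. So some $\phi:Y^k\to\mathbb R$ is orthogonal to that subspace and has positive mean under each tree.

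Put $S_Y=\{\phi>0\}$, or $S_Y=\emptyset$ if there are no such trees. The sum of $\phi$ over the rearrangements of any tuple is zero, which gives (A1) on $Y$. Positivity of the means gives (A2) on $Y$.

Let $Y\uparrow\mathcal X$, and pass to a subsequence along which the indicators of $S_Y$ converge pointwise. Each instance of (A1) or (A2) involves finitely many tuples, so the limit is an arrow. ∎

**Lemma D.2.** If $\mathcal C$ has hidden trees of all orders, then $W_t^*(1)\ge1/3-\alpha$ for all $t$.

*Proof.* Take $k\ge t$ and $X_s=Z_s$, with $\mathcal F_s$ generated by the tree and $J_{1:s}$. On $G$, let $f$ agree with the first $4k$ steps of the branch. For $s\le t$, it vanishes at $Z_s$ and equals 1 at the $J_s$ points visited just before $Z_s$. Thus $P_sf\ge1-2^{-J_s}$, and
$$(\bar P_t-\hat P_t)f\ge\frac1t\sum_{s\le t}(1-2^{-J_s}).$$
The right side lies in $[0,1]$ and has mean $1/3$. By (5), $\mathbb EW_t\ge1/3-\alpha-e^{-k/2}$.

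Given $G$, exchangeability makes $Z_{1:t}$ equal in law to $t$ draws without replacement from $Z_{1:k}$. Drawing with replacement changes the law by at most $t^2/k$ in total variation and gives a mixture of i.i.d. laws (Diaconis and Freedman, 1980). Some i.i.d. law therefore has
$$\mathbb EW_t\ge\frac13-\alpha-2e^{-k/2}-\frac{t^2}k .$$
Let $k\to\infty$. ∎

In case 3, one of $\mathcal C$ and $1-\mathcal C$ has no arrow. The two classes have the same minimax width, so Lemmas D.1 and D.2 finish the proof. ∎

## E Proof of Theorem 3.5

We use two standard facts (van den Dries, 1998, Chapters 3 and 5): definable sets are Borel, and definable families have finite VC dimension. Since $1-\mathcal C$ is also definable, it suffices to construct an arrow for $\mathcal C$.

**Construction.** Let $\Phi$ be the set of $(u_{1:r},v_{1:r})$ for which some $f\in\mathcal C$ vanishes at every $u_i$ and equals 1 at $v_i$ for at least $r/4$ indices $i$.

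Swap each pair $(u_i,v_i)$ independently at random. A fixed labelling of the $2r$ points then witnesses $\Phi$ with probability at most $2^{-r/4}$, and by Sauer's lemma there are only polynomially many labellings. So we may fix $r$ such that
$$\nu^{2r}(\Phi)\le\tfrac14\ \text{ for every law }\nu,\qquad \mathbb P\big(\mathrm{Bin}(r,\tfrac13)\ge r/4\big)\ge\tfrac34 .$$

Let $\mathcal Q$ be the family of sections of $\Phi$ obtained by fixing all arguments except one $v_j$. It is definable, so it has finite VC dimension. Put $k=(r+1)b$, with $b$ large. Split $z\in\mathcal X^k$ into blocks $0,\dots,r$ of length $b$, with empirical laws $\nu_0,\dots,\nu_r$. The set
$$S=\Big\{z:\ |\nu_j(Q)-\nu_0(Q)|>\tfrac1{4r}\ \text{ for some }j\text{ and }Q\in\mathcal Q\Big\}$$
is definable.

**(A1).** Rearrange a fixed $z$ uniformly at random. For fixed $j$ and $Q$, random swaps between blocks $0$ and $j$, together with Hoeffding's inequality, bound the probability of the displayed inequality by $2e^{-b/(32r^2)}$. The family $\mathcal Q$ has polynomially many traces on $z$. For large $b$, uniformly in $z$, the rearrangement therefore lies outside $S$ with positive probability.

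**(A2).** Suppose a shattered tree violates (A2). In the notation of Appendix D.3, $Z_{1:k}\notin S$ on $G$. Let $(J_s')$ be an independent copy of $(J_s)$, and let $Z_s'$ be the point at the node $1^{J_1}0\cdots1^{J_{s-1}}0\,1^{J_s'}$.

Draw $u_{1:r}$ and $w_{1:r}$ with replacement from block 0 of $Z_{1:k}$. For each $j\ge1$, draw a uniform time $s_j$ in block $j$ and put $v_j=Z'_{s_j}$. Define
$$H_j=\mathbb P\big((u_{1:r},v_{1:j},w_{j+1:r})\in\Phi\big).$$
Our choice of $r$ gives $H_0\le1/4$.

On $G$, a function agreeing with the branch vanishes at every $u_i$, and equals 1 at $v_j$ whenever $J'_{s_j}<J_{s_j}$. These $r$ events are independent, each with probability $1/3$. Hence $H_r\ge3/4-e^{-k/2}$.

Let $Q\in\mathcal Q$ be the section determined by $(u_{1:r},v_{1:j-1},w_{j+1:r})$. Then $H_{j-1}=\mathbb E\nu_0(Q)$. The set $Q$ involves only blocks before $j$, and $Z'_s$ and $Z_s$ have the same law given $(J_i,J_i')_{i<s}$. So
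$$H_j=\mathbb P(Z'_{s_j}\in Q)=\mathbb P(Z_{s_j}\in Q)=\mathbb E\nu_j(Q).$$
It follows that $H_j-H_{j-1}\le1/(4r)+e^{-k/2}$. Summing over $j$ gives $1/4\le(r+1)e^{-k/2}$, which is false for large $b$.

**Measurability.** Being lost in Lemma A.1 is a first-order condition, so all the learners and $R_t$ are Borel. Writing $f_\theta$ for the members of $\mathcal C$, the map $(\omega,\theta)\mapsto(\bar P_t-\hat P_t)f_\theta$ is jointly measurable. After completing $\mathcal F_t$, the measurable selection theorem supplies the witness $f$ in Appendix B. Appendices A–C and D.1 otherwise apply unchanged, and Appendix D.2 uses only finitely many points. ∎

## F Proof of Theorem 4.1

For each $k$ we build a finite class of VC dimension at most two that has a hidden tree of order $k$. The union of these classes on disjoint domains still has VC dimension at most two. By Lemma D.2 its minimax width is at least $1/12$ for all $t$, which rules out cases 1 and 2.

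**Erasure sets.** Consider the nodes of the binary tree of depth $4k$. Call a nonempty set of nodes a *face* if some branch visits them all and labels them all 0. Singletons are faces, and so are nonempty subsets of faces.

Choose positive integers $n_I$, indexed by faces, such that
$$\sum_{I'\supseteq I}n_{I'}=\psi(|I|)$$
for some function $\psi$. This is possible by downward induction on $|I|$, taking each value of $\psi$ large enough.

Partition $\{1,\dots,N\}$, where $N=\sum_In_I$, into one group of size $n_I$ for each face $I$. Let $E_u$ be the union of the groups with $u\in I$. Then:

- (a) for every face $I$, $\big|\bigcap_{u\in I}E_u\big|=\psi(|I|)>0$;
- (b) if $\{u,u'\}$ is not a face, then $E_u\cap E_{u'}=\emptyset$;
- (c) the sets $E_u$ are distinct.

**The class.** Index the permutations of $\{1,\dots,N\}$ by $\mathbb Z_{N!}$. For $v\in\mathbb Z_{N!}^N$, let $\pi^v$ be the permutation with index $v_1+\dots+v_N$. Let $x_u^v$ be $v$ with the coordinates in $\pi^v(E_u)$ replaced by a blank symbol.

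For each $v$ and each branch $y$, the class contains the set
$$C_y^v=\{x_u^v:\ y\text{ visits }u\text{ and labels it }1\}.$$
By (c), distinct nodes carry distinct points, so each tree $(x_u^v)_u$ is shattered.

**VC dimension.** Suppose three points lie in $C^v_y$, at nodes $u_1,u_2,u_3$ of increasing depth. Every branch through $u_3$ labels both $u_1$ and $u_2$ by 1. So $\{u_2,u_3\}$ is not a face, and by (b) the last two points together display every coordinate of $v$.

Any set of the class containing those two points therefore has the form $C^v_{y'}$, where $y'$ visits $u_3$. It contains the first point as well. Thus no three points are shattered.

**The tree is hidden.** Draw $v$ uniformly. Fix a branch whose first $k$ zeros are at nodes $u_1,\dots,u_k$. The permutation $\pi^v$ is uniform, and given $\pi^v$, any $N-1$ coordinates of $v$ are independent and uniform.

By (a), some coordinate is blank in all $k$ points. Hence $(x_{u_1}^v,\dots,x_{u_k}^v)$ has the law obtained by erasing $\pi(E_{u_1}),\dots,\pi(E_{u_k})$ from one uniform vector, where $\pi$ is an independent uniform permutation.

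By (a) and inclusion–exclusion, the cell sizes of the Venn diagram of $E_{u_1},\dots,E_{u_k}$ do not change when these sets are permuted. Their images under $\pi$ are therefore exchangeable, and so are the $k$ points. Averaging over the branches in $G$ completes the proof. ∎
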